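\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\pr}{\mathrm{pr}}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title[Optimal design in social choice]{Optimal design in social choice: infeasible outcomes and singular constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a nonempty bounded set of alternatives $X\subseteq\R^n$ be defined by $m<n$ continuous constraints $g_i=c_i$. Suppose first that $g_1,\ldots,g_{m-1}$ are $C^1$ and define a connected set $Y$ along which their gradients are independent. We show that every continuous, anonymous and unanimous rule that aggregates $k\geq2$ points of $X$ into a point of $Y$ has among its outcomes one whole side of $X$ in $Y$, and hence a global optimizer of $g_m|_Y$. This strengthens a theorem of Crespo and S\'anchez-Gabites and gives a sharp lower bound for the violation of the last constraint.

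We then drop all assumptions on $Y$ and on the gradients. If rules with values in $X$ exist for every number of agents, an arbitrarily small uniform perturbation of the constraints makes $X$ finite. One can always make $X$ empty in this way if and only if $\pi_{n-1}(S^{m-1})=0$.
\end{abstract}

\maketitle

\section{Introduction}

A group of agents has to pick one element of a set of alternatives $X$, and each of them names a favourite. The \emph{topological social choice problem} asks for a continuous rule that turns these reports into a collective choice, ignores the names of the agents and respects unanimous agreement. For finite polyhedra the answer is known from work of Aumann \cite{Au}, Eckmann \cite{Ec}, Chichilnisky and Heal \cite{CH} and Weinberger \cite{We}: a rule exists, for one number $k\geq2$ of agents or for all of them, precisely when the components of $X$ are contractible.

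Crespo and S\'anchez-Gabites \cite{CS} studied nonempty bounded sets of the form
\begin{equation}\label{eq:X}
X=\{x\in\R^n: g_i(x)=c_i \text{ for } i=1,\ldots,m\},\qquad 1\leq m<n,
\end{equation}
which need not be polyhedra. Write $Y$ for the set defined by the first $m-1$ constraints. Their main result \cite[Theorem 2]{CS} is the necessity half of what they call the principle of optimal design:
\smallskip

{\it Theorem.} Suppose that the $g_i$ are smooth, that $Y$ is bounded and connected, that the gradients of $g_1,\ldots,g_{m-1}$ are independent along $Y$, and that $g_m|_Y$ has finitely many critical values. If rules over $X$ exist for every number of agents, then $c_m$ is the maximum or the minimum of $g_m|_Y$.
\smallskip

Some of these hypotheses can be lifted with older tools. Sigmon \cite{Si} proved that a compact space carrying a rule for $k$ agents has no \v Cech cohomology mod $k$ in positive degrees. Combined with duality, this removes the condition on critical values and shows that one value of $k$ is enough. We take that improvement as our baseline. It leaves two questions open:
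\begin{itemize}
\item If $c_m$ is not optimal, the agents can only aggregate their reports by sometimes violating a constraint. How large must the violation be?
\item Without the condition on the gradients the theorem is false (Example \ref{ex:spheres}). What takes its place?
\end{itemize}

We answer both. Throughout, $X$ is a nonempty bounded set of the form \eqref{eq:X} and the $g_i$ are continuous. In our first result the collective choice is allowed to be any point of $Y$.
\smallskip

{\bf Theorem A.} \emph{Suppose that $Y$ is connected and that $g_1,\ldots,g_{m-1}$ are $C^1$ with independent gradients along $Y$. For any $k\geq2$, the image of a continuous, anonymous and unanimous map $X^k\to Y$ contains one of the two sets
\[\{x\in Y:g_m(x)\leq c_m\},\qquad \{x\in Y:g_m(x)\geq c_m\}.\]
In particular it contains a global optimizer of $g_m|_Y$.}
\smallskip

The theorem of \cite{CS} follows by taking a map with values in $X$. For an illustration in the spirit of that paper, let $Y$ be the set of production plans of a firm and $c_m$ a profit target. Every member of a committee proposes a plan that meets the target exactly, but the adopted plan is allowed to miss it. Then any acceptable procedure will, for some list of proposals, adopt a plan with the highest or the lowest profit in all of $Y$.

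Our second result needs no differentiability and singles out no constraint.
\smallskip

{\bf Theorem B.} \emph{If rules over $X$ exist for every number of agents, then an arbitrarily small uniform perturbation of the $g_i$ leaves only finitely many alternatives.}
\smallskip

Under the hypotheses of Theorem A this conclusion is equivalent to the optimality of $c_m$, so Theorem B also extends the theorem of \cite{CS}. It has a generic converse, for systems whose total violation stays away from zero at infinity. For $m\leq2$ one number of agents suffices in Theorem B. For each $m\geq3$, a family of numbers of agents suffices for all $n$ if and only if every prime divides one of its members.

An optimal constraint is on the verge of being impossible to satisfy. One may ask whether this feature of optimality survives as well, and the answer depends on the dimensions.
\smallskip

{\bf Theorem C.} \emph{For given $m<n$, ``only finitely many alternatives'' can be replaced by ``no alternatives'' in Theorem B if and only if $\pi_{n-1}(S^{m-1})=0$.}
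\smallskip

Several ingredients of the proofs are borrowed. Theorem A rests on a property of the diagonal in a cyclic product. It belongs to the theory of Nakaoka \cite{Na} and Swan \cite{Sw}, and for two agents on a circle it is the M\"obius band argument of Candeal and Indur\'ain \cite{CI}. Extending a rule to a neighbourhood of $X$ is a step already taken in \cite{CS}. Theorem B combines Sigmon's acyclicity with Sullivan's profinite completion \cite{Su}, used as in the theory of phantom maps \cite{Za}. The translation between perturbing equations and extending maps into spheres is standard; see Franek and Kr\v c\'al \cite{FK1,FK2}. The group in Theorem C is the known obstruction to removing an \emph{isolated} zero, for which see Coffman and Lebl \cite{CL}. What we prove is that no other obstruction arises, however complicated $X$ may be.

Section \ref{sec:statements} contains the precise statements. Theorem A is proved in Section \ref{sec:A}, and Theorems B and C in Section \ref{sec:B}; both sections start with an outline. Section \ref{sec:generic} deals with the generic converse. Two homological lemmas and one construction are left to Appendices A and B.

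\section{Formal statement of results}\label{sec:statements}

\subsection{The model}
Fix $1\leq m<n$. A \emph{design} is a continuous map
\[G=(g_1-c_1,\ldots,g_m-c_m):\R^n\longrightarrow\R^m\]
whose zero set $X$ is nonempty and bounded, hence compact. A \emph{fair rule} for $k\geq2$ agents is a continuous map $F:X^k\to\R^n$ such that
\begin{itemize}
\item[(A)] $F$ is invariant under permutations of its arguments;
\item[(U)] $F(x,\ldots,x)=x$ for all $x\in X$.
\end{itemize}
A \emph{social choice function} is a fair rule with values in $X$. The design is \emph{$k$-solvable} if there is a social choice function for $k$ agents, and \emph{solvable} if this holds for every $k\geq2$. It is \emph{approximately $k$-solvable} if every neighbourhood of $X$ contains the image of some fair rule for $k$ agents.

If a prime $p$ divides $k$, we may split the agents into $p$ equal blocs and let the members of each bloc report the same point. Thus a fair rule for $k$ agents yields one for $p$ agents, whose image is contained in that of the original rule.

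\subsection{The results}
Let $Y=\{x:g_i(x)=c_i\text{ for }i<m\}$. Call a point of $Y$ \emph{qualified} if $g_1,\ldots,g_{m-1}$ are $C^1$ near it and their gradients there are independent. For $m=1$ we have $Y=\R^n$ and all points are qualified. The qualified points form a $C^1$ manifold, and we call its connected components the \emph{regular pieces} of $Y$. Theorem A is contained in the next two statements.

\begin{theorem}\label{thm:cover}
Let $G$ be a design, $k\geq2$, and $F:X^k\to Y$ a fair rule. For every regular piece $R$ of $Y$, the image of $F$ contains at least one of the sets
\[\{x\in\overline R:g_m(x)\leq c_m\},\qquad\{x\in\overline R:g_m(x)\geq c_m\}.\]
\end{theorem}

\begin{corollary}\label{cor:optimal}
Suppose that some regular piece is dense in $Y$. Then the image of every fair rule $F:X^k\to Y$ contains a global optimizer of $g_m|_Y$, and
\begin{equation}\label{eq:bound}
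\max_{X^k}|g_m\circ F-c_m|\ \geq\ \min\Big\{c_m-\inf_Yg_m,\ \sup_Yg_m-c_m\Big\}.
\end{equation}
In particular, if $G$ is $k$-solvable for some $k\geq2$, then $c_m$ is a global optimum of $g_m|_Y$.
\end{corollary}

\begin{example}\label{ex:spheres}
(a) Let $Y$ be the unit sphere of $\R^n$, $n\geq3$, and let the second constraint be $x_n=c$ with $0\leq c<1$. The cap $\{x\in Y:x_n\geq c\}$ is homeomorphic to a convex set. Transporting the arithmetic mean to it gives fair rules, for every $k$, with values in the cap. So only one side need be covered, and equality can hold in \eqref{eq:bound}.

(b) Let $v=(0,0,1)\in\R^3$ and impose
\[(|x-v|^2-1)(|x+v|^2-1)=0,\qquad x_3=0.\]
Here $Y$ is a pair of tangent spheres and $X$ is a point. The design is solvable, although $x_3$ takes both signs on the compact connected set $Y$. So the hypothesis of Corollary \ref{cor:optimal} cannot be dropped.
\end{example}

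We turn to arbitrary designs. Write $\|\cdot\|$ for the supremum norm over $\R^n$. A design is \emph{nearly finite} if it is a limit in this norm of continuous maps with finitely many zeros. It is \emph{extremal} if it is a limit of continuous maps with no zeros. Both notions extend optimality.

\begin{proposition}\label{prop:compare}
If some regular piece is dense in $Y$, the following are equivalent: $c_m$ is a global optimum of $g_m|_Y$; $G$ is extremal; $G$ is nearly finite.
\end{proposition}

The precise form of Theorem B needs only approximate solvability.

\begin{theorem}\label{thm:finite}
Let $G$ be a design. Assume that
\begin{itemize}
\item[(a)] $G$ is approximately $p$-solvable for every prime $p$, or
\item[(b)] $m\leq2$ and $G$ is approximately $k$-solvable for some $k\geq2$.
\end{itemize}
Then $G$ is nearly finite. The approximating maps may be chosen equal to $G$ outside any given neighbourhood of $X$, and with no more zeros than $X$ has components. If $\pi_{n-1}(S^{m-1})=0$, then $G$ is extremal.
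\end{theorem}

\begin{theorem}\label{thm:extremal}
Every solvable design $\R^n\to\R^m$ is extremal if and only if $\pi_{n-1}(S^{m-1})=0$. The same holds if only smooth designs are considered.
\end{theorem}

This group vanishes when $m\leq2$ and, for instance, when $n=m+4$ and $m\geq7$ \cite{To}. It never vanishes when $3\leq m\leq6$; see \cite{IMW} and the references there.

Near finiteness does not imply solvability, as \cite[Example 10]{CS} shows. It does so generically. Let $\mathcal N$ be the set of nearly finite designs with $\liminf_{|x|\to\infty}|G(x)|>0$, with the topology of uniform convergence.

\begin{theorem}\label{thm:generic}
The space $\mathcal N$ is completely metrizable, and it has a dense $G_\delta$ subset consisting of solvable designs.
\end{theorem}

Finally, for $m\geq3$ and large $n$, a given prime cannot be left out of hypothesis (a).

\begin{theorem}\label{thm:primes}
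Let $m\geq3$, let $p$ be a prime and let $n\geq m+2p-1$. There is a smooth design $\R^n\to\R^m$ that is $k$-solvable for every $k\geq2$ not divisible by $p$, but is not nearly finite.
\end{theorem}

\section{The necessity of optimal outcomes (proof of Theorem \ref{thm:cover})}\label{sec:A}

We shall use the following fact about cyclic products, which is proved directly in Appendix A. Here $\Delta$ denotes the diagonal map.

\begin{lemma}\label{lem:diagonal}
Let $M$ be a closed oriented smooth manifold of dimension $q\geq1$, let $p$ be a prime, and let $F:M^p\to C$ be a continuous map to any space that is invariant under cyclic shifts of its arguments. Then $(F\Delta)_*[M]=0$ in $H_q(C;\Fp)$.
\end{lemma}

\subsection{Outline of the argument}
Put $I=[-1,1]$. A continuous map $\phi:I^m\to\R^n$ is a \emph{crossing box} if, for every $i$, the function $g_i\circ\phi-c_i$ is negative on the face $t_i=-1$ and positive on the face $t_i=1$. These are the sign conditions of the Poincar\'e--Miranda theorem. They imply that $G\phi|_{\partial I^m}$ is linearly homotopic in $\R^m\setminus\{0\}$ to the inclusion, so it has degree one.

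We approximate $X$ by a manifold that links the boundary of the box once. By Lemma \ref{lem:diagonal}, a fair rule avoiding that boundary would make the linking number divisible by a prime. We then build a box whose boundary meets $Y$ in just two prescribed points, one on each side of $X$.

\subsection{Fair rules meet every crossing box}

\begin{proposition}\label{prop:box}
If $\phi$ is a crossing box, every fair rule $F:X^k\to\R^n$ takes a value in $\phi(\partial I^m)$.
\end{proposition}

\begin{proof}
Suppose not. By passing to blocs we may assume that $k=p$ is prime. Extend $F$ to $(\R^n)^p$ by Tietze's theorem and average the extension over the cyclic shifts. We keep the name $F$ for the resulting cyclically invariant extension.

For a compact neighbourhood $N$ of $X$, let $C$ be the union of $F(N^p)$ and all the segments from $x$ to $F\Delta(x)$ with $x\in N$. This is a compact set containing $N$. By (U) and continuity we can choose $N$ so small that $C$ is disjoint from $\phi(\partial I^m)$.

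By smooth approximation and transversality there is a smooth map $\widetilde G:\R^n\to\R^m$ that has $0$ as a regular value and satisfies $|\widetilde G-G|<|G|$ outside $N$. Its zero set $M\subseteq N$ is a closed manifold of dimension $q=n-m\geq1$, which we orient as a preimage. The map $\widetilde G\phi|_{\partial I^m}$ has degree one, being linearly homotopic to $G\phi|_{\partial I^m}$ in $\R^m\setminus\{0\}$.

Perturb $\phi$ so that it is smooth and transverse to $M$. If the perturbation is small, this degree is unchanged and $\phi(\partial I^m)$ still misses $C$. The intersection number of $\phi$ with $M$ is, up to sign, the signed count of the zeros of $\widetilde G\phi$, which equals the degree. Hence linking number with $\phi|_{\partial I^m}$ is a homomorphism $H_q(C;\Z)\to\Z$ that sends $[M]$ to $\pm1$.

On the other hand, the segments give a homotopy in $C$ from the inclusion of $M$ to $F\Delta|_M$. By Lemma \ref{lem:diagonal}, the class $[M]\in H_q(C;\Z)$ reduces to zero mod $p$. It is therefore divisible by $p$, a contradiction.
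\end{proof}

\subsection{A thin box}

\begin{lemma}\label{lem:thin}
Let $a,b$ lie in the same regular piece $R$, with $g_m(a)<c_m<g_m(b)$. There is a crossing box $\phi$ such that $\phi(\partial I^m)\cap Y=\{a,b\}$.
\end{lemma}

\begin{proof}
Take a path $\gamma:I\to R$ from $a$ to $b$. If $m=1$, put $\phi=\gamma$. Otherwise let $H$ consist of the first $m-1$ components of $G$. The matrix $J(t)=DH(\gamma(t))$ has the continuous right inverse $Q=J^T(JJ^T)^{-1}$. For $\eta>0$ set
\[\phi(s,t)=\gamma(t)+\eta\,Q(t)s,\qquad (s,t)\in I^{m-1}\times I.\]
The map $H$ vanishes on the compact set $\gamma(I)$ and is $C^1$ near it. So, for small $\eta$,
\[|H\phi(s,t)-\eta s|_\infty\leq\tfrac12\eta|s|_\infty\quad\text{for all }(s,t).\]
This gives the required signs on the faces $s_i=\pm1$, and shows that $\phi(s,t)\in Y$ only when $s=0$. For small $\eta$ the faces $t=-1$ and $t=1$ are mapped close to $a$ and $b$, so $g_m-c_m$ has the required signs on them.
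\end{proof}

\subsection{The proofs of Theorem \ref{thm:cover} and Corollary \ref{cor:optimal}}
Let $R_-$ and $R_+$ be the parts of $R$ where $g_m<c_m$ and $g_m>c_m$. If $F$ omitted both a point $a\in R_-$ and a point $b\in R_+$, it would avoid the boundary of the box in Lemma \ref{lem:thin}, because its values lie in $Y$. This contradicts Proposition \ref{prop:box}. So the image contains one of the two parts, say $R_-$. The image is compact and contains $X$, so it contains $\overline{R_-}\cup X$. Every $x\in\overline R$ with $g_m(x)\leq c_m$ lies in this union, and the theorem follows.

If $\overline R=Y$, the closed nonempty set $\{x\in Y:g_m(x)\leq c_m\}$ lies in the image and is therefore compact. A minimizer of $g_m$ on it is a global minimizer on $Y$. In the case of $R_+$ we obtain a global maximizer instead. This gives \eqref{eq:bound}. If $F$ has values in $X$, the value of $g_m$ at this optimizer is $c_m$. \qed

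\begin{remark}
Theorem \ref{thm:cover} and Corollary \ref{cor:optimal} remain true if (A) is weakened to invariance under some transitive group of permutations of the $k\geq2$ agents. By a theorem of Fein, Kantor and Schacher \cite{FKS}, such a group contains an element $\sigma$ without fixed points whose order is a power of a prime $p$. All the cycles of $\sigma$ have length divisible by $p$, so the agents can be split into $p$ blocs that $\sigma$ permutes cyclically. The resulting rule for $p$ agents is cyclically invariant, which is all that the proof of Proposition \ref{prop:box} uses.
\end{remark}

\section{The necessity of near finiteness (proofs of Theorems \ref{thm:finite} and \ref{thm:extremal})}\label{sec:B}

The next lemma is Sigmon's acyclicity theorem \cite{Si}, adapted to approximate solvability. Its proof is in Appendix A.

\begin{lemma}\label{lem:acyclic}
If $p$ is prime and $G$ is approximately $p$-solvable, then the \v Cech cohomology $\check H^j(X;\Fp)$ vanishes for all $j\geq1$.
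\end{lemma}

\subsection{Outline of the argument}
We study the direction in which the constraints are violated,
\[f=G/|G|:U\longrightarrow S^{m-1},\qquad U=\R^n\setminus X.\]
First we show that $G$ is nearly finite exactly when $f$ is null-homotopic on all finite complexes of dimension at most $n-2$. In that range Lemma \ref{lem:acyclic} and duality kill the reduced cohomology of $U$ with finite coefficients. They need not kill the integral cohomology, because $X$ need not be a polyhedron. We therefore apply obstruction theory to the profinite completion of the sphere, and return to the sphere itself on finite complexes.

\subsection{A criterion for near finiteness}

\begin{proposition}\label{prop:criterion}
For a design $G$ the following are equivalent.
\begin{itemize}
\item[(i)] $G$ is nearly finite.
\item[(ii)] For every finite complex $K$ of dimension at most $n-2$ and every map $\phi:K\to U$, the map $f\phi$ is null-homotopic.
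\item[(iii)] For every $\epsilon>0$ and every neighbourhood of $X$ there is a design $G'$, equal to $G$ outside that neighbourhood, such that $\|G'-G\|<\epsilon$ and the zero set of $G'$ is finite, with no more points than $X$ has components.
\end{itemize}
If these conditions hold and $\pi_{n-1}(S^{m-1})=0$, then $G$ is extremal.
\end{proposition}

\begin{proof}
Clearly (iii) implies (i). Assume (i) and let $\phi$ be as in (ii). Choose $G'$ with finite zero set $Z$ and $\|G'-G\|<\min_K|G\phi|$. Then $\phi$ avoids $Z$, and $G\phi\simeq G'\phi$ in $\R^m\setminus\{0\}$. The space $\R^n\setminus Z$ is $(n-2)$-connected, so $\phi$ is null-homotopic in it. Composing with $G'$ gives (ii).

Assume (ii). Let $W$ be the open $\delta$-neighbourhood of $X$, with $\delta$ so small that $W$ lies in the given neighbourhood and $|G|\leq\epsilon/3$ on $W$. Every component of $W$ meets $X$. So $W$ has finitely many components, and no more than $X$ has.

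Take a cube $B$ containing $\overline W$ in its interior and triangulate it with mesh less than $\delta$. Let $A$ be the subcomplex of simplices disjoint from $X$. It contains $\partial B$, and all the other simplices lie in $W$. By (ii) and the homotopy extension property, $f|_A$ is homotopic to a map that is constant on the skeleton $A^{(n-2)}$. That map extends, by the same constant, to $A\cup B^{(n-1)}$. By homotopy extension again, $f|_A$ itself extends to $A\cup B^{(n-1)}$.

Extend further over each remaining $n$-simplex minus its barycentre by radial projection, and use $f$ outside $B$. We obtain a finite set $Z_0\subseteq W$ and a map $\R^n\setminus Z_0\to S^{m-1}$ equal to $f$ outside $W$.

Each component of $W$ is a connected manifold of dimension $n\geq2$. It therefore contains a smoothly embedded closed ball whose interior contains all the points of $Z_0$ in that component. Redefine the map on this ball, minus its centre, by radial projection to the boundary. We now have a map
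\[h:\R^n\setminus Z\longrightarrow S^{m-1},\qquad h=f\text{ outside }W,\]
where $Z$ consists of one point in each component of $W$.

Choose a continuous $\theta:\R^n\to[0,1]$, supported in $W$ and equal to $1$ on $X\cup Z$. The function
\[\rho=(1-\theta)|G|+\theta\min\{\epsilon/3,\operatorname{dist}(\cdot,Z)\}\]
is continuous and vanishes exactly on $Z$. Put $G'=\rho h$ off $Z$ and $G'=0$ on $Z$. Then $G'$ is continuous, has zero set $Z$ and equals $G$ outside $W$. On $W$ both $|G|$ and $|G'|$ are at most $\epsilon/3$. This proves (iii).

If $\pi_{n-1}(S^{m-1})=0$, the map on the boundary of each ball extends over the whole ball. We may then take $Z=\emptyset$, with $\operatorname{dist}(\cdot,\emptyset)=\infty$, and $G'$ has no zeros.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
If $c_m$ is an optimum, moving it slightly beyond the range of $g_m|_Y$ shows that $G$ is extremal. Extremal designs are nearly finite by definition. If $c_m$ is not an optimum, then $g_m-c_m$ takes both signs on $Y$, and hence on the dense regular piece. Lemma \ref{lem:thin} gives a crossing box $\phi$. Since $f\phi|_{\partial I^m}$ has degree one and $m-1\leq n-2$, condition (ii) of Proposition \ref{prop:criterion} fails.
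\end{proof}

\subsection{The proof of Theorem \ref{thm:finite}}
We use the following result of Sullivan \cite[Section 3]{Su}; see also \cite[Chapter VI]{BK}.
\smallskip

{\it Theorem.} For a simply connected finite complex $S$ there are a simply connected space $\widehat S$ and a map $\iota:S\to\widehat S$ with the following properties. Each $\pi_j(\widehat S)$ is the profinite completion of the finitely generated abelian group $\pi_j(S)$. Two maps from a finite complex to $S$ are homotopic whenever their composites with $\iota$ are.
\smallskip

It is enough to verify condition (ii) of Proposition \ref{prop:criterion}. If $G$ is approximately $p$-solvable, Lemma \ref{lem:acyclic} and Alexander duality give
\begin{equation}\label{eq:dual}
\widetilde H_j(U;\Fp)\cong\check H^{n-1-j}(X;\Fp)=0\qquad(0\leq j\leq n-2).
\end{equation}
Under either hypothesis this holds for at least one prime $p$. In particular $U$ is connected, so for $m=1$ the map $f$ is constant.

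For $m=2$ we have $n\geq3$, and \eqref{eq:dual} shows that $H_1(U;\Z)=pH_1(U;\Z)$. Therefore $H^1(U;\Z)=\operatorname{Hom}(H_1(U;\Z),\Z)=0$, and $f:U\to S^1$ is null-homotopic.

Now let $m\geq3$, so that \eqref{eq:dual} holds for all primes, and put $S=S^{m-1}$. We have $H^j(U;\Fp)=0$ for $1\leq j\leq n-2$ and all $p$. By the coefficient sequence and induction on the order, $H^j(U;P)=0$ in this range for every finite abelian group $P$.

Fix $j$ with $2\leq j\leq n-2$. The group $\pi_j(\widehat S)$ is the inverse limit of the finite groups $P_s=\pi_j(S)/s!\,\pi_j(S)$. The corresponding cochain complexes of $U$ form a tower of surjections, so there is an exact sequence
\[0\to{\varprojlim}^1H^{j-1}(U;P_s)\to H^j(U;\pi_j(\widehat S))\to\varprojlim H^j(U;P_s)\to0.\]
Both ends vanish, and hence so does the middle group.

Triangulate $U$. As $\widehat S$ is simply connected, $\iota f$ can be deformed to a map that is constant on the $1$-skeleton. If it is constant on the $(j-1)$-skeleton, the obstruction to making it constant on the $j$-skeleton lies in $H^j(U;\pi_j(\widehat S))$. It follows that $\iota f$ is null-homotopic on $U^{(n-2)}$.

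Any $\phi:K\to U$ as in (ii) can be deformed into this skeleton, so $\iota f\phi$ is null-homotopic. Since $K$ is finite, Sullivan's theorem shows that $f\phi$ is null-homotopic. \qed

\subsection{The proof of Theorem \ref{thm:extremal}}
If the group vanishes, apply Theorem \ref{thm:finite}. Otherwise choose a smooth map $\alpha:S^{n-1}\to S^{m-1}$ that is not null-homotopic, and set
\[G(x)=e^{-1/|x|^2}\alpha(x/|x|),\qquad G(0)=0.\]
This smooth design is solvable because $X=\{0\}$. If $\|G'-G\|<1/e$, then $G'/|G'|$ is homotopic to $\alpha$ on the unit sphere. So $G'$ has a zero in the unit ball, and $G$ is not extremal. \qed

\section{The generic sufficiency of near finiteness (proof of Theorem \ref{thm:generic})}\label{sec:generic}

The continuous maps $\R^n\to\R^m$ form a complete space under the metric $\min\{1,\|G-G'\|\}$. Those with $\liminf_{|x|\to\infty}|G(x)|>0$ form an open subset. Within it, being a design means that $\inf|G|=0$, which is a closed condition. Being a limit of maps with finite zero sets is also a closed condition. Thus $\mathcal N$ is locally closed, and so completely metrizable.

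Let $\mathcal O_i\subseteq\mathcal N$ consist of the designs whose zero set can be covered by finitely many disjoint open sets of diameter less than $1/i$. Outside the union of such a cover $|G|$ is bounded away from zero, so $\mathcal O_i$ is open. It contains all members of $\mathcal N$ with finite zero set, so it is dense by Proposition \ref{prop:criterion}(iii). By Baire's theorem $\bigcap_i\mathcal O_i$ is a dense $G_\delta$.

For a design in this intersection, $X$ is compact and totally disconnected, hence homeomorphic to a subset of $\R$. Under this identification $F(x_1,\ldots,x_k)=\max_ix_i$ is a social choice function for every $k$. (This is the rule used for finite sets in \cite{CS}.) \qed

\section{Appendix A: proofs of Lemmas \ref{lem:diagonal} and \ref{lem:acyclic}}

All coefficients in this appendix are in $\Fp$.

\begin{proof}[Proof of Lemma \ref{lem:diagonal}]
Treating the components separately, we may assume that $M$ is connected. Since $p$ is prime, the cyclic group $\Z/p$ acts freely on $M^p$ away from the diagonal. Let $\nu$ be a small closed tubular neighbourhood of the diagonal for a product Riemannian metric. It is invariant, and we put
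\[B=(M^p\setminus\Int\nu)/(\Z/p).\]
This is a compact manifold with boundary. It is $\Fp$-orientable: this is automatic for $p=2$, and a group of odd order preserves orientation. So the inclusion $i:\partial B\to B$ satisfies $i_*[\partial B]=0$.

The projection of $\nu$ induces a fibre bundle $\pi:\partial B\to M$ with fibre
\[L=S^\ell/(\Z/p),\qquad\ell=(p-1)q-1.\]
The fibre is a closed connected $\Fp$-orientable manifold, and is a point when $\ell=0$. The map $L\to K(\Z/p,1)$ classifying the covering $S^\ell\to L$ is $\ell$-connected. It therefore induces an injection on $H^\ell(K(\Z/p,1))\cong\Fp$. This covering is the restriction of the one that defines $B$. Hence there is $u\in H^\ell(B)$ with $\langle u,[L]\rangle\neq0$.

Consider $z=i^*u\frown[\partial B]\in H_q(\partial B)$. By naturality,
\[i_*z=u\frown i_*[\partial B]=0.\]
If $\mu\in H^q(M)$ is Poincar\'e dual to a point, then $\pi^*\mu$ is dual to a fibre. So $\langle\mu,\pi_*z\rangle=\pm\langle u,[L]\rangle$, and $\pi_*z=\lambda[M]$ with $\lambda\neq0$.

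Finally, $F$ descends to a map $\overline F:B\to C$. Radial shrinking of $\nu$ is equivariant and gives a homotopy $\overline Fi\simeq F\Delta\pi$. Therefore
\[\lambda\,(F\Delta)_*[M]=\overline F_*i_*z=0.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:acyclic}]
Let $C$ be a component of $X$ and $O$ an open neighbourhood of $C$ in $\R^n$. Since $X$ is compact, it has a clopen subset $X_1$ with $C\subseteq X_1\subseteq O$. Choose disjoint open sets $O_1\subseteq O$ and $O_2$ containing $X_1$ and $X\setminus X_1$. By hypothesis there is a fair rule $F:X^p\to O_1\cup O_2$. The set $F(C^p)$ is connected and contains $C$, so it lies in $O_1\subseteq O$.

Suppose that $C$ has nonzero \v Cech cohomology in some positive degree. Let $j$ be the least such degree and take $0\neq\omega\in\check H^j(C)$. By continuity of \v Cech cohomology, $\omega$ is the restriction of a class $\widetilde\omega$ on some open neighbourhood $O$. Choose $F:C^p\to O$ as above. By the K\"unneth formula and the minimality of $j$, there are unique classes $\omega_i\in\check H^j(C)$ such that
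\[F^*\widetilde\omega=\pr_1^*\omega_1+\cdots+\pr_p^*\omega_p.\]
They are all equal by (A). Then (U) gives $\omega=\Delta^*F^*\widetilde\omega=p\omega_1=0$, a contradiction.

Thus a class of positive degree on $X$ vanishes on each component. By continuity it vanishes on a clopen neighbourhood of each component. Finitely many of these neighbourhoods cover $X$, and they can be made disjoint. So the class is zero.
\end{proof}

\section{Appendix B: proof of Theorem \ref{thm:primes}}

The set $X$ will be a product of solenoids, whose means are classical. The constraints will wind around it according to a homotopy class of order $p$. Higher homotopy classes are used in a similar way, around spheres, in the examples of \cite{FK2}.

\subsection{The building block}
By results of Serre (see \cite{To}), $\pi_{r+2p-3}(S^r)$ contains an element of order $p$ for every $r\geq3$. Also $\pi_{2p}(S^2)\cong\pi_{2p}(S^3)$. Put $j=2p$ if $m=3$, and $j=m+2p-4$ if $m\geq4$. Then $j\leq n-2$, and there is a map
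\[\beta:\R^{j+1}\setminus\{0\}\longrightarrow S^{m-1}\]
representing an element of order $p$ in $\pi_j(S^{m-1})$.

Let $a=n-j-1\geq1$ and identify $\R^{j+1}$ with $\mathbb C\times\R^{j-1}$. Set
\[T=(S^1)^a,\qquad D=\{(z,y):|z|\leq1,\ |y|\leq1\},\qquad V=T\times D,\]
and let $\pr:V\to D$ be the projection. Fix an integer $d\geq2$ with $d\equiv1\pmod p$, and one coordinate $w\in S^1\subseteq\mathbb C$ of $T$. The other coordinates of $T$ are left unchanged and are omitted from the formulas. Define $e:V\to V$ and $\Phi:V\to\R^{j+1}$ by
\begin{align*}
e(w,z,y)&=\big(w^d,\ w(\tfrac12+\delta w^{-d}z),\ \delta y\big),\\
\Phi(w,z,y)&=(z^d-2^{-d}w,\ y).
\end{align*}
For small $\delta\in(0,\frac14]$ the discs of radius $\delta$ about the points $\zeta/2$ with $\zeta^d=1$ are disjoint, so $e$ is a smooth embedding of $V$ in its interior. The zero set of $\Phi$ is $e(T\times\{0\})$.

On $\partial V$, the homotopy $(z^d-t2^{-d}w,y)$, $0\leq t\leq1$, has no zeros. It joins $\Phi$ to the composite of $\pr$ with the degree $d$ map $(z,y)\mapsto(z^d,y)$. Since $d[\beta]=[\beta]$, we get $\beta\Phi\simeq\beta\,\pr$ on $\partial V$. Moreover
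\[\Phi e(w,z,y)=\delta\big(d\,2^{1-d}z+O(\delta),\ y\big)\]
uniformly on $V$, so for small $\delta$ we also have $\beta\Phi e\simeq\beta\,\pr$ on $\partial V$. Applying the homotopy extension property to $\beta\Phi$, we obtain a map $h:V\setminus\Int e(V)\to S^{m-1}$ such that
\begin{equation}\label{eq:glue}
h=\beta\,\pr\quad\text{and}\quad h\,e=\beta\,\pr\qquad\text{on }\partial V.
\end{equation}

\subsection{The set of alternatives}
For $d=p+1,2p+1,3p+1,\ldots$ in turn, perform this construction once for each coordinate of $T$. This gives a sequence of pairs $(e_i,h_i)$. Put $E_0=\mathrm{id}$, $E_i=e_1\circ\cdots\circ e_i$ and
\[X=\bigcap_iE_i(V).\]
Each $e_i$ lies over a covering homomorphism $\tau_i:T\to T$ and contracts the discs $\{w\}\times D$ by a factor at most $\frac14$. Send $x\in X$ to the sequence of $T$-coordinates of the points $E_i^{-1}(x)$. This is a continuous map $X\to\varprojlim(T,\tau_i)$. For each point $(w_i)$ of the limit, the discs $E_i(\{w_i\}\times D)$ are nested and shrink to one point. So the map is bijective, and hence a homeomorphism.

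Thus $X$ is a compact abelian group. No number $rp+1$ is divisible by $p$, and every integer prime to $p$ divides one of them. The character group of $X$ is therefore $\Z_{(p)}^a$, where $\Z_{(p)}$ consists of the fractions with denominator prime to $p$. If $p\nmid k$, multiplication by $k$ is an automorphism of this group, and so a topological automorphism of $X$. Then
\[F(x_1,\ldots,x_k)=k^{-1}(x_1+\cdots+x_k)\]
is a social choice function.

\subsection{The constraints}
Embed $T$ as a smooth hypersurface in $\R^{a+1}$. Let $\lambda$ be the signed distance to it, scaled so that $\{|\lambda|\leq1\}$ is a tubular neighbourhood. Define
\[\Psi:\R^n=\R^{a+1}\times\R^j\longrightarrow\R^{j+1},\qquad\Psi(\xi,v)=(\lambda(\xi),v).\]
We can identify $\Psi^{-1}(D)$ with $V$ in such a way that $\Psi|_V=\pr$.

Define $f:\R^n\setminus X\to S^{m-1}$ to be $\beta\Psi$ outside $V$, and $h_iE_{i-1}^{-1}$ on $E_{i-1}(V)\setminus\Int E_i(V)$. By \eqref{eq:glue} these pieces fit together continuously. On a sphere $\{w\}\times\partial D$ the map $f$ equals $\beta$, so it is not null-homotopic there. Replace $f$ by a homotopic smooth map.

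Choose smooth functions $\psi_i:\R^n\to[0,1]$ with compact supports in $\R^n\setminus X$ such that the sets $\{\psi_i>0\}$ cover $\R^n\setminus X$. Choose $0<\epsilon_i\leq2^{-i}$ with $\epsilon_i\|\psi_if\|_{C^i}\leq2^{-i}$. Then $G=\sum_i\epsilon_i\psi_if$ is a smooth design with zero set $X$, and $G/|G|=f$. As $j\leq n-2$, condition (ii) of Proposition \ref{prop:criterion} fails on $\{w\}\times\partial D$. So $G$ is not nearly finite. \qed

\section{Concluding remarks}

When all constraints but one are qualified and define a connected set, the need for optimal design reflects a property of aggregation itself: a fair rule with values in that set always reaches an optimum of the remaining constraint. For arbitrary continuous constraints with a bounded solution set, near finiteness takes over the role of optimality. It is necessary for solvability, and generically sufficient in the sense of Theorem \ref{thm:generic}.

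Two questions are not settled here. Our perturbations are small only in the uniform norm, and we do not know whether their derivatives can also be made small when the design is smooth. Also, for a fixed pair $3\leq m<n$, Theorem \ref{thm:primes} shows that the primes $p\leq(n-m+1)/2$ are needed in Theorem \ref{thm:finite}(a), but we have not determined which of the larger primes can be omitted.

\begin{thebibliography}{99}

\bibitem{Au} G. Aumann, \emph{\"Uber R\"aume mit Mittelbildungen}, Math. Ann. 119 (1944), 210--215.

\bibitem{BK} A. K. Bousfield and D. M. Kan, \emph{Homotopy limits, completions and localizations}, Lecture Notes in Math. 304, Springer, 1972.

\bibitem{CI} J. C. Candeal and E. Indur\'ain, \emph{The Moebius strip and a social choice paradox}, Econom. Lett. 45 (1994), 407--412.

\bibitem{CH} G. Chichilnisky and G. Heal, \emph{Necessary and sufficient conditions for a resolution of the social choice paradox}, J. Econom. Theory 31 (1983), 68--87.

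\bibitem{CL} A. Coffman and J. Lebl, \emph{Removing isolated zeroes by homotopy}, arXiv:1712.01787.

\bibitem{CS} J. A. Crespo and J. J. S\'anchez-Gabites, \emph{Solving the social choice problem under equality constraints}, arXiv:1707.06095.

\bibitem{Ec} B. Eckmann, \emph{R\"aume mit Mittelbildungen}, Comment. Math. Helv. 28 (1954), 329--340.

\bibitem{FKS} B. Fein, W. M. Kantor and M. Schacher, \emph{Relative Brauer groups II}, J. Reine Angew. Math. 328 (1981), 39--57.

\bibitem{FK1} P. Franek and M. Kr\v c\'al, \emph{Robust satisfiability of systems of equations}, arXiv:1402.0858.

\bibitem{FK2} P. Franek and M. Kr\v c\'al, \emph{On computability and triviality of well groups}, arXiv:1501.03641.

\bibitem{IMW} S. O. Ivanov, R. Mikhailov and J. Wu, \emph{On nontriviality of homotopy groups of spheres}, arXiv:1506.00952.

\bibitem{Na} M. Nakaoka, \emph{Cohomology theory of a complex with a transformation of prime period and its applications}, J. Inst. Polytech. Osaka City Univ. Ser. A 7 (1956), 51--102.

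\bibitem{Si} K. Sigmon, \emph{Acyclicity of compact means}, Michigan Math. J. 16 (1969), 111--115.

\bibitem{Su} D. Sullivan, \emph{Genetics of homotopy theory and the Adams conjecture}, Ann. of Math. 100 (1974), 1--79.

\bibitem{Sw} R. G. Swan, \emph{The homology of cyclic products}, Trans. Amer. Math. Soc. 95 (1960), 27--68.

\bibitem{To} H. Toda, \emph{Composition methods in homotopy groups of spheres}, Ann. of Math. Studies 49, Princeton University Press, 1962.

\bibitem{We} S. Weinberger, \emph{On the topological social choice model}, J. Econom. Theory 115 (2004), 377--384.

\bibitem{Za} A. Zabrodsky, \emph{On phantom maps and a theorem of H. Miller}, Israel J. Math. 58 (1987), 129--143.

\end{thebibliography}

\end{document}
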